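# APPROXIMATE BAYESIAN INFERENCE WITH CORRELATED BELIEFS: CONSISTENCY UNDER MINIMAL EXCITATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Ryzhov (2016) proved the consistency of moment-matching estimators through a theorem on biased stochastic approximation (SA) with scalar stepsizes. We extend that theorem to the matrix stepsizes generated by correlated beliefs, with no condition on how quickly information accumulates. For censored normal regression, the result is an analogue of Doob's consistency theorem. Under a sector condition, for any bounded adaptive policy and almost every parameter, unmodified moment matching learns every direction in which information is unbounded. When this includes all directions, it merges with the exact posterior in total variation. For deterministic designs, consistency holds at every parameter, and the information requirement is necessary for any estimator. The sector constant, $(m-1)/(2m)$, cannot be lowered in any dimension $m\ge2$.

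## 1 INTRODUCTION

We study problems in which a decision-maker learns several unknown parameters from censored observations, and each decision reveals information about only one linear combination of them. Three examples are:

- A seller posts prices for products with different features and sees only whether each price is accepted.
- A gaming service rates a pool of players from wins and losses, and uses the ratings to decide who plays next (Herbrich, Minka, and Graepel 2006).
- A market-maker revises its quotes after seeing whether a trader buys, sells or abstains (Das and Magdon-Ismail 2009).

A standard method for such problems is moment matching, or assumed density filtering (Opper 1998). After each observation it replaces the posterior by a normal distribution with the same mean and covariance. Chen and Ryzhov (2016, 2020) established the consistency of several schemes of this kind by viewing them as SA with a bias term. The convergence theorem of the 2016 paper requires a scalar stepsize and a drift that is uniformly strong in all directions, and its applications use a projection. That paper names correlated beliefs as the next problem. Weaker bias and variance conditions for scalar stepsizes are now available (Karandikar and Vidyasagar 2023).

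With correlated beliefs the stepsize is a matrix, and much depends on the smallest eigenvalue $\lambda_{\min}$ of the design matrix. Guarantees are known for a truncated Newton method with i.i.d. data (Bercu, Godichon, and Portier 2020), a warm-started Bayesian recursion (Lee et al. 2026), and a projection-free two-step method (Li et al. 2026). In each case $\lambda_{\min}$ grows linearly. Zhang, Zhao, and Guo (2022) need only $\lambda_{\min}/\log n\to\infty$, the condition of Lai and Wei (1982), for a quasi-Newton method projected onto a known bounded set. A policy that pursues revenue need not explore even this much.

Exact inference needs less. Least squares is consistent when $\lambda_{\min}\to\infty$ for deterministic designs (Lai, Robbins, and Wei 1979); see Chen, Hu, and Ying (1999) for batch estimators in generalized linear models. With normal noise, the same holds under any adaptive design for almost every parameter (Sternby 1977), by the martingale argument of Doob (1949). That argument relies on the estimator being an exact posterior mean.

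In this paper, we prove both forms of consistency for moment matching, without projection or warm start, under a sector condition whose constant is optimal. Section 2 describes the model. Section 3 gives a general SA theorem that contains Theorem 1 of Chen and Ryzhov (2016). Section 4 applies it to the examples above and shows that the sector constant is sharp. Section 5 concludes, and the appendices contain the proofs.

## 2 MOTIVATING EXAMPLE: LEARNING A REGRESSION FROM CENSORED OBSERVATIONS

Let $\theta\in\mathbb R^m$ be unknown. At time $n$, a *policy* chooses a vector $X_n$ and a finite, nonempty set of cut points, which divide the line into intervals. A response $Y_{n+1}\sim\mathcal N(X_n^T\theta,1)$ is drawn, and we observe only the interval $B_{n+1}$ that contains it. Any known noise variance reduces to this case by scaling.

The policy may use past observations and independent randomization. Throughout, $\|X_n\|$ and the cut points are bounded by a deterministic constant. Let $\mathscr F_n$ contain $B_1,\dots,B_n$ and the decisions up to time $n$, and write $\mathbf E_n=\mathbf E(\cdot\mid\mathscr F_n)$.

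Let $\ell_n(z,t)$ be minus the logarithm of the $\mathcal N(z,1+t)$ measure of $B_{n+1}$. Primes denote derivatives in $z$, and $\ell_n(z)=\ell_n(z,0)$. Given the belief $\mathcal N(\mu_n,\Sigma_n)$, put
$$u_n=X_n^T\theta,\qquad z_n=X_n^T\mu_n,\qquad \alpha_n=X_n^T\Sigma_nX_n .$$
The predictive probability of $B_{n+1}$ is $e^{-\ell_n(z_n,\alpha_n)}$. Differentiating it in $\mu_n$ gives the moment-matching update
$$\mu_{n+1}=\mu_n-\ell_n'(z_n,\alpha_n)\Sigma_nX_n,\qquad \Sigma_{n+1}=\Sigma_n-\ell_n''(z_n,\alpha_n)\Sigma_nX_nX_n^T\Sigma_n. \tag{1}$$
The prior parameters $\mu_0$ and $\Sigma_0\succ0$ are arbitrary. Equivalently,
$$\Sigma_{n+1}^{-1}=\Sigma_n^{-1}+h_nX_nX_n^T,\qquad \mu_{n+1}=\mu_n-\Sigma_{n+1}X_nG_n, \tag{2}$$
where $h_n=\ell_n''/(1-\alpha_n\ell_n'')$ and $G_n=(1+\alpha_nh_n)\ell_n'$, with derivatives taken at $(z_n,\alpha_n)$.

Thus (2) is an SA algorithm with a matrix stepsize. Let $L_n(z)=\mathbf E_n\ell_n(z)$, which is minimized at $u_n$, and define
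$$\rho_n=\frac{L_n'(z_n)}{(z_n-u_n)L_n''(z_n)},\qquad \kappa_m=\frac{m-1}{2m}, \tag{3}$$
with $\rho_n=1$ if $z_n=u_n$. The ratio $\rho_n$ compares the expected correction of the mean with the expected gain in precision. Without censoring it would equal one.

An informal calculation explains the role of $\kappa_m$. Ignore the noise and suppose that $\rho_n=\rho<1/2$. Then $(\mu_n-\theta)^T\Sigma_n^{-1}(\mu_n-\theta)$ grows at most like $(\det\Sigma_n^{-1})^{1-2\rho}$. After $N$ observations this is $O(N^{m(1-2\rho)})$, which is $o(N)$ when $\rho>\kappa_m$. In the proof, $N$ will count only the observations with a large prediction error. This is why no rate of excitation is needed.

## 3 A GENERAL STOCHASTIC APPROXIMATION ALGORITHM WITH MATRIX STEPSIZES

Starting from $x_0\in\mathbb R^m$ and $A_0\succ0$, consider
$$A_{n+1}^{-1}=A_n^{-1}+h_nU_nU_n^T,\qquad x_{n+1}=x_n-A_{n+1}U_n(F_n+\beta_n). \tag{4}$$
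Here $(\mathscr F_n)$ is any filtration, and $U_n$ is an $\mathscr F_n$-measurable $m\times k$ matrix with $\sup_n\|U_n\|<\infty$ almost surely. The scalar $h_n\in[0,C_0]$ and the vectors $F_n,\beta_n\in\mathbb R^k$ are $\mathscr F_{n+1}$-measurable, and $C_0>0$ is a constant. For a fixed target $\theta$, define
$$\alpha_n=\|U_n^TA_nU_n\|,\qquad e_n=U_n^T(x_n-\theta),\qquad R_n=\mathbf E_nF_n,\qquad \bar h_n=\mathbf E_nh_n .$$

The first condition separates a principal noise term from the update and bounds what remains.

**Assumption 1** There are $\mathscr F_{n+1}$-measurable vectors $\xi_n$ with $\mathbf E_n\xi_n=0$, and $\mathscr F_n$-measurable $\delta_n\ge0$, such that
$$\mathbf E_n\|F_n-\xi_n\|^2\le C_0(\alpha_n+\|e_n\|^2),\qquad \mathbf E_n\|\beta_n\|^2\le\delta_n^2(\alpha_n+\|e_n\|^2).$$
Moreover, either $\xi_n=0$ for all $n$, or $\|R_n-\bar h_ne_n\|\le C_0\|e_n\|^2$ for all $n$.

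Put $M_n=\sum_{j<n}U_j\xi_j$ and $S_n=M_n^TA_nM_n$. The second condition takes the place of square-summable stepsizes.

**Assumption 2** Almost surely $\sum_n\varepsilon_n<\infty$, where
$$\varepsilon_n=\alpha_n\big(\alpha_n+\delta_n+\sqrt{\alpha_nS_n}\big)(1+S_n).$$

The third condition constrains the drift only in the directions currently being measured.

**Assumption 3 (Sector condition)** For some $\kappa>\kappa_m$ and all sufficiently large $n$,
$$e_n^TR_n\ge\max\{\kappa,\ 1-C_0\|e_n\|\}\,\bar h_n\|e_n\|^2 .$$

Conditions of this type with the constant $1/2$ are classical in recursive identification (Ljung 1977). Note that $\kappa_m<1/2$ and $\kappa_1=0$.

**Theorem 1** Suppose that Assumptions 1 and 2 hold. Almost surely on the event where Assumption 3 holds,
$$V_n=\big\|A_n^{-1/2}(x_n-\theta+A_nM_n)\big\|^2$$
converges to a finite limit. If all $\xi_n$ vanish, then $\sum_ne_n^TR_n$ also converges on that event.

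In words, the error $x_n-\theta$ stays within a bounded distance of the linear noise term $-A_nM_n$, in the metric of $A_n^{-1}$. Theorem 3 shows that, for $m\ge2$, the result fails if $\kappa_m$ is replaced by a smaller number.

Theorem 1 of Chen and Ryzhov (2016) is a special case. It concerns $x_{n+1}=x_n-\alpha_n(\tilde F_n+\tilde\beta_n)$ with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. It assumes that $\mathbf E_n\|\tilde F_n\|^2$ and $\alpha_n^{-2}\mathbf E_n\|\tilde\beta_n\|^2$ are at most $C(1+\|x_n-\theta\|^2)$, and that $(x_n-\theta)^T\mathbf E_n\tilde F_n$ is uniformly positive outside each neighborhood of $\theta$. In (4), take
$$A_0=I,\quad h_n=0,\quad \xi_n=0,\quad U_n=\sqrt{\alpha_n}I,\quad (F_n,\beta_n)=\sqrt{\alpha_n}(\tilde F_n,\tilde\beta_n),\quad\delta_n=\sqrt C\alpha_n .$$
Then $\|x_n-\theta\|$ converges and $\sum\alpha_n(x_n-\theta)^T\mathbf E_n\tilde F_n<\infty$, so $x_n\to\theta$.

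## 4 APPLICATIONS TO MOMENT MATCHING

Section 4.1 treats the model of Section 2 in general. Section 4.2 turns the sector condition into an explicit threshold for binary observations. Sections 4.3 and 4.4 consider player ratings and market-making.

### 4.1 Learning Regression Coefficients Under Minimal Excitation

Define
$$\Gamma_n=\Sigma_0^{-1}+\sum_{j<n}X_jX_j^T,\qquad \mathcal L=\{\nu\in\mathbb R^m:\nu^T\Gamma_n^{-1}\nu\to0\},\qquad \Omega_*=\{\liminf_n\rho_n>\kappa_m\}.$$
The subspace $\mathcal L$ consists of the directions in which information is unbounded. It equals $\mathbb R^m$ exactly when $\lambda_{\min}(\Gamma_n)\to\infty$. We call the design *deterministic* if the vectors $X_n$ and the cut points are nonrandom.

**Theorem 2** Fix a prior and a policy, and update $(\mu_n,\Sigma_n)$ by (1). For Lebesgue-almost every $\theta$, the following hold almost surely.

(a) On $\Omega_*$, $\nu^T\mu_n\to\nu^T\theta$ for every $\nu\in\mathcal L$.

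(b) On $\{\lambda_{\min}(\Gamma_n)\to\infty\}$, we have $\mu_n\to\theta$ if and only if $\Omega_*$ occurs.

(c) On $\Omega_*\cap\{\lambda_{\min}(\Gamma_n)\to\infty\}$, the total variation distance between $\mathcal N(\mu_n,\Sigma_n)$ and the exact posterior tends to zero.

If the design is deterministic, (a) and (b) hold for every $\theta$. If in addition $\lambda_{\min}(\Gamma_n)\to\infty$ and $P_\theta(\Omega_*)=1$, then
$$\mathcal I_n^{1/2}(\mu_n-\theta)\Rightarrow\mathcal N(0,I),\qquad \mathcal I_n=\Sigma_0^{-1}+\sum_{j<n}L_j''(u_j)X_jX_j^T. \tag{5}$$

The sum in (5) is the Fisher information, so the approximation loses no efficiency, however slowly information accumulates.

For a deterministic design, no method learns more than (a) provides. Suppose that $\nu\notin\mathcal L$, and let $d=\lim\Gamma_n^{-1}\nu$. Then $\nu^Td>0$, and $d^T\Gamma_kd\le\nu^Td$ for all $k$. Hence $\sum(X_n^Td)^2<\infty$, so even the uncensored responses have equivalent laws under $\theta$ and $\theta+d$. No estimator of $\nu^T\theta$ is consistent at both points.

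For adaptive policies, an exceptional set of parameters is known to be necessary with uncensored observations (Lai and Wei 1982, Nassiri-Toussi and Ren 1994). Zhang, Zhao, and Guo (2022) need neither an exceptional set nor a sector condition, at the cost of a projection and an excitation rate.

### 4.2 Learning From Binary Outcomes

Suppose that there is a single cut point $b_n$, such as a posted price. Let $\phi,\Phi$ be the standard normal density and distribution function, and define
$$L_u(z)=-\Phi(u)\log\Phi(z)-\Phi(-u)\log\Phi(-z),\qquad \rho(u,z)=\frac{L_u'(z)}{(z-u)L_u''(z)},$$
with $\rho(u,u)=1$. Then $\rho_n=\rho(u_n-b_n,z_n-b_n)$. Put $\rho_*(c)=\inf\{\rho(u,z):|u|\le c,\ z\in\mathbb R\}$.

**Theorem 3** Let $m\ge2$. The equation $\rho_*(c)=\kappa_m$ has a unique root $c_m$. It is strictly decreasing in $m$ and satisfies $3/2<c_m<\sqrt{2\pi}\,m/(m-1)$.

(a) If $\limsup_n|X_n^T\theta-b_n|<c_m$, then $\Omega_*$ occurs.

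(b) Let $c>c_m$. For every prior and every $\theta_0$, there are a policy and a neighborhood of $\theta_0$ such that, for each $\theta$ in the neighborhood, with positive probability,
$$\sup_{n\ge1}|X_n^T\theta-b_n|\le c,\qquad \liminf_n\frac{\lambda_{\min}(\Gamma_n)}n>0,\qquad 0<\inf_{n\ge1}\|\mu_n-\theta\|\le\sup_n\|\mu_n-\theta\|<\infty .$$

Below $c_m$, arbitrarily slow excitation suffices. Above it, even linear excitation does not. The iterates in (b) are bounded, so a projection onto a sufficiently large set would never take effect.

### 4.3 Learning The Skills Of Many Players

Suppose that $m+1$ players have skills $\theta^{(i)}$ and independent $\mathcal N(\theta^{(i)},\lambda^2)$ performances, and that the higher performance wins. Any policy may select the pair for each game. We keep the full covariance matrix and apply (1) with $X_n^T\theta=(\theta^{(i)}-\theta^{(j)})/(\sqrt2\lambda)$ and $b_n=0$. Join two players by an edge if they meet infinitely often, and set $c_1=\infty$.

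**Proposition 1** For almost every $\theta$, the following holds almost surely. If $|\theta^{(i)}-\theta^{(j)}|<\sqrt2\lambda c_m$ on every edge, then $\mu_n^{(i)}-\mu_n^{(j)}\to\theta^{(i)}-\theta^{(j)}$ whenever $i$ and $j$ are connected.

Since $\Phi(3/2)>0.93$, it is enough that no recurring pairing gives either player a winning probability above $0.93$.

### 4.4 Learning An Asset Value From Adaptive Quotes

Let $m=1$ and $X_n=1$, with bid and ask prices as the cut points. Here the sector condition holds automatically.

**Proposition 2** For every $\theta$ and every policy with bounded cut points, $\mu_n\to\theta$ almost surely.

This removes the projection from Propositions 1 and 3 of Chen and Ryzhov (2016) and allows the cut points to depend on the data.

## 5 CONCLUSION

We have extended the SA theory of approximate Bayesian inference to correlated beliefs. Under the sector condition, moment matching for censored normal data is consistent wherever information is unbounded, and the sector constant is optimal in each dimension $m\ge2$. We have not settled the boundary case $c=c_m$, or whether the exceptional set in Theorem 2 can be nonempty for censored data. The policy in Theorem 3(b) is adaptive, and we do not know whether deterministic designs have the same threshold.

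## A PROOF OF THEOREM 1

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbf E_nW_{n+1}\le(1+p_n)W_n+q_n-s_n$, then $W_n$ converges and $\sum s_n<\infty$ almost surely on $\{\sum(p_n+q_n)<\infty\}$. When $\mathbf E_nW_{n+1}$ is finite, it suffices that the inequality hold for large $n$ on the event of interest, since any excess can be added to $q_n$.

The quadratic form and the determinant bound below follow Lai and Wei (1982). Li et al. (2026) also separate a martingale from the information-weighted error. Throughout, $C$ denotes a constant that may change from line to line.

Fix $\kappa>\kappa_m$; rational values suffice. Choose $\gamma$ with $\max\{0,1-2\kappa\}<\gamma<1/m$. Put
$$y_n=x_n-\theta+A_nM_n,\qquad\omega_n=U_n^TA_nM_n,\qquad a_n=U_n^Ty_n=e_n+\omega_n .$$
Then
$$\|a_n\|^2\le\alpha_nV_n,\qquad\|\omega_n\|^2\le\alpha_nS_n,\qquad\|e_n\|^2\le2\alpha_n(V_n+S_n). \tag{6}$$
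In particular $\|\omega_n\|^3\le\varepsilon_n\to0$.

*Step 1: the drift.* Since $A_{n+1}-A_n=-h_nA_{n+1}U_nU_n^TA_n$, we have
$$y_{n+1}=y_n-A_{n+1}U_ng_n,\qquad g_n=F_n-\xi_n+\beta_n+h_n\omega_n .$$
Therefore $V_{n+1}\le V_n+h_n\|a_n\|^2-2a_n^Tg_n+\alpha_n\|g_n\|^2$.

Eventually $\alpha_n\delta_n\le1$. Assumption 1 and (6) then bound both $\|a_n\|\mathbf E_n\|\beta_n\|$ and $\alpha_n\mathbf E_n\|g_n\|^2$ by $C\varepsilon_n(1+V_n)$.

Let $r_n=R_n-\bar h_ne_n$. The remaining terms of the increment have conditional mean $-\bar h_n\|a_n\|^2-2a_n^Tr_n$. In either case of Assumption 1,
$$|\omega_n^Tr_n|\le C_0\|\omega_n\|\|e_n\|^2\le C\varepsilon_n(1+V_n).$$
Hence, for large $n$,
$$\mathbf E_nV_{n+1}\le V_n+D_n+C\varepsilon_n(1+V_n),\qquad D_n=-\bar h_n\|a_n\|^2-2e_n^Tr_n. \tag{7}$$

Let $\eta=1/(4C_0)$ and $J_n=1_{\{\|e_n\|>\eta\}}$. If $J_n=0$, Assumption 3 gives
$$-2e_n^Tr_n\le2C_0\bar h_n\|e_n\|^3\le\bar h_n\|a_n\|^2+4C_0\bar h_n\|e_n\|\|\omega_n\|^2,$$
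so $D_n\le C\varepsilon_n(1+V_n)$ by (6).

Along indices with $J_n=1$, we have $\|a_n\|/\|e_n\|\to1$. For large such indices, $\|a_n\|\ge\eta/2$ and
$$D_n\le\bar h_n\big(2(1-\kappa)\|e_n\|^2-\|a_n\|^2\big)\le\gamma\bar h_n\|a_n\|^2\le\gamma\bar h_n\alpha_nV_n .$$
With $T_n=\sum_{j<n}J_j\bar h_j\alpha_j$, the Robbins–Siegmund theorem shows that $e^{-\gamma T_n}V_n$ converges.

*Step 2: counting large errors.* Define
$$N_n=1+\sum_{j<n}J_jh_j,\qquad T_n'=\sum_{j<n}J_jh_j\alpha_j,\qquad Q_n=A_0^{-1}+\sum_{j<n}J_jh_jU_jU_j^T .$$
Since $Q_n\preceq A_n^{-1}$, we have $\det Q_{n+1}\ge(1+J_nh_n\alpha_n)\det Q_n$. Also $\det Q_n=O(N_n^m)$ and $\sum\alpha_n^2<\infty$. Thus
$$T_n'\le m\log N_n+O(1). \tag{8}$$
The difference $T_n'-T_n$ converges, because its increments are conditionally centered with summable conditional variances. Step 1 now gives $V_n=O(N_n^{\gamma m})$.

For large $j$ with $J_j=1$, (6) gives $\alpha_j\ge\eta^2/(4V_j)$. Consequently, for a positive random constant $c$,
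$$T_n'\ge cN_n^{-\gamma m}\big(N_n-O(1)\big).$$
As $\gamma m<1$, comparison with (8) forces $N_n$ to be bounded. Then $T_n$ converges, and so does $V_n$.

Finally, if all $\xi_n$ vanish, then $D_n=\bar h_n\|e_n\|^2-2e_n^TR_n$. By Assumption 3, this is eventually at most $J_n\bar h_n\alpha_nV_n-\frac23(e_n^TR_n)^+$. Applying the Robbins–Siegmund theorem to (7) completes the proof. ∎

## B PROOFS OF THEOREM 2 AND THE PROPOSITIONS

By a linear change of coordinates, take $\Sigma_0=I$. Constants $C$ are nonrandom but may depend on $\theta$. Bounds written $O(\cdot)$ may depend on the outcome.

Define $v=\phi/\Phi$, $r(t)=v(t)+t$ and $w=vr=-v'$. Sampford (1953) proved that $0<w<1$ and $w'<0$.

### B.1 Verifying The Assumptions

**Lemma 1** Uniformly in the interval $B_{n+1}$, in $z$, and in $t$ in a bounded subset of $[0,\infty)$,
$$0\le\ell_n''\le\frac1{1+t},\qquad|\ell_n'''|+|\partial_t\ell_n''|\le C,\qquad|\ell_n'|+|\partial_t\ell_n'|\le C(1+D),$$
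where $D$ is the distance from $z$ to $B_{n+1}$.

*Proof.* Let $\tau^2=1+t$, and let $W$ be $\mathcal N(z,\tau^2)$ conditioned on $B_{n+1}$, with cumulants $k_j$. Then $\ell'=(z-k_1)/\tau^2$, $\ell''=\tau^{-2}-\tau^{-4}k_2$, and $\ell^{(j)}=-\tau^{-2j}k_j$ for $j\ge3$. Convolution preserves log-concavity, so $\ell''\ge0$.

Let $z^*$ be the point of the closed interval nearest to $z$. By monotonicity of the density ratios, $|W-z^*|$ is stochastically dominated by $|\mathcal N(0,\tau^2)|$ and, if $D>0$, by an exponential variable of rate $D/\tau^2$. Hence $|\ell'|\le C(1+D)$ and $|k_j|\le C(1+D)^{-j}$ for $j=3,4$.

The heat equation gives $\partial_t\ell=\frac12(\ell''-\ell'^2)$. Differentiating once and twice in $z$ gives the remaining bounds. ∎

It follows that $0\le h_n\le1$ and, with $e_n=z_n-u_n$,
$$|h_n-\ell_n''(z_n)|\le C\alpha_n,\qquad|G_n-\ell_n'(z_n)|\le C\alpha_n(1+|e_n|). \tag{9}$$

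Both unbounded intervals have conditional probability at least $1/C$. On $(-\infty,b)$ we have $\ell''=\tau^{-2}w((b-z)/\tau)$, which is at least $1/C$ for $z\ge0$. The upper half-line gives the same bound for $z\le0$. Therefore
$$1/C\le\bar h_n\le1,\qquad 1/C\le L_n''\le1,\qquad\rho_n\ge1/C,\qquad|\rho_n-1|\le C|e_n|. \tag{10}$$

In (4), take $x_n=\mu_n$, $A_n=\Sigma_n$, $U_n=X_n$, and
$$\xi_n=\ell_n'(u_n),\qquad F_n=\ell_n'(z_n)+\Big(\frac{\bar h_n}{L_n''(z_n)}-1\Big)L_n'(z_n),\qquad\beta_n=G_n-F_n .$$
The $\xi_n$ are bounded and conditionally centered. The second term of $F_n$ is at most $C\alpha_n|e_n|$ in absolute value, and $R_n=\rho_n\bar h_ne_n$. By (9) and (10), Assumption 1 holds with $\delta_n=C\sqrt{\alpha_n}$, and Assumption 3 holds on $\Omega_*$.

**Lemma 2** Almost surely $c\Gamma_n\preceq\Sigma_n^{-1}\preceq\Gamma_n$ for all $n$, with a random $c>0$. Moreover, $\bar\alpha_n=X_n^T\Gamma_n^{-1}X_n$ satisfies $\sum\bar\alpha_n^{3/2}\le C$, with $C$ independent of $\theta$.

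*Proof.* The upper bound follows from $h_n\le1$. Let $\|X_n\|\le L$, and put
$$Z_n=L^{-2}\sum_{j<n}(\bar h_j/2-h_j)X_jX_j^T .$$
For a fixed symmetric $H$ and a random symmetric $W$, we have $\mathbf E\operatorname{tr}e^{H+W}\le\operatorname{tr}\exp(H+\log\mathbf Ee^W)$ (Tropp 2012, Corollary 3.3). Since $e^{-s}\le1-s/2$ on $[0,1]$, the process $\operatorname{tr}e^{Z_n}$ is a nonnegative supermartingale, hence almost surely bounded. By (10), $\Sigma_n^{-1}\succeq\Gamma_n/C-O(1)I$. Combining this with $\Sigma_n^{-1}\succeq I$ gives the lower bound.

For any $k$ distinct indices,
$$\prod_i(1+\bar\alpha_{n_i})\le\det\Big(I+\sum_iX_{n_i}X_{n_i}^T\Big)\le(1+kL^2)^m .$$
Thus the $k$th largest $\bar\alpha_n$ is at most $Ck^{-1}\log(1+k)$, which proves the last claim. ∎

It remains to check Assumption 2. For a deterministic design, let $S_n'=M_n^T\Gamma_n^{-1}M_n$. Hoeffding's inequality gives $\sup_n\mathbf E(S_n')^2<\infty$.

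For a general policy, draw $\theta$ from the prior. By Fubini's theorem, almost sure statements under this joint law are equivalent to $P_\theta$-almost sure statements for almost every $\theta$. Let $\pi_n=e^{-\Psi_n}$ be the exact posterior density. Then
$$\nabla\Psi_n(\theta)=M_n+\theta-\mu_0,\qquad 0\prec\nabla^2\Psi_n\preceq\Gamma_n .$$
Integrating $\pi_n(\vartheta-s)\ge\pi_n(\vartheta)\exp\big(s^T\nabla\Psi_n(\vartheta)-\frac12s^T\Gamma_ns\big)$ over $\vartheta$ shows that
$$\int e^{s^T\nabla\Psi_n}\,\pi_n\le e^{s^T\Gamma_ns/2}.$$
In this case let $S_n'=\|\Gamma_n^{-1/2}\nabla\Psi_n(\theta)\|^2$. Its posterior second moment is bounded by a constant depending only on $m$.

In both cases $\mathbf E\sum\bar\alpha_n^{3/2}(1+S_n')^{3/2}<\infty$, while $\alpha_n=O(\bar\alpha_n)$ and $S_n=O(1+S_n')$. This proves Assumption 2. Fatou's lemma also gives $\liminf S_n<\infty$. By Theorem 1 and (6), almost surely on $\Omega_*$,
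$$\sup_nV_n<\infty,\qquad\sum_n\big(|e_n|^3+\alpha_n^{3/2}\big)<\infty. \tag{11}$$

### B.2 Part (a) For Adaptive Policies

We continue under the joint law, as in Doob (1949) and Sternby (1977). Let $\bar P$ be the marginal law of the data. Let $Q$ be their law when the same policy is used but each interval is drawn from the approximate predictive distribution. Treating a recursion's predictions as a probability model is an idea used by Fortini and Petrone (2020).

Under $Q$, moment matching makes both $\mu_n$ and $\|\mu_n\|^2+\operatorname{tr}\Sigma_n$ martingales. Hence $\mu_n$ converges $Q$-almost surely. We transfer this convergence to $\bar P$.

Let $q_n$ be the $\mathcal N(\mu_n,\Sigma_n)$ density. By (2),
$$\log\frac{q_{n+1}(\theta)}{q_n(\theta)}=e_nG_n-\tfrac12h_ne_n^2+\tfrac12\log(1+h_n\alpha_n)-\frac{\alpha_nG_n^2}{2(1+h_n\alpha_n)} .$$
On $\Omega_*$, Taylor's formula and the heat equation give
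$$\ell_n(z_n,\alpha_n)-\ell_n(u_n)=e_n\ell_n'-\tfrac12e_n^2\ell_n''+\tfrac12\alpha_n(\ell_n''-\ell_n'^2)+O(|e_n|^3+\alpha_n^2),$$
with derivatives at $(z_n,0)$. Let $\Delta_n$ be the second display minus the first. By (9), $\Delta_n=O(|e_n|^3+\alpha_n|e_n|+\alpha_n^2)$, which is summable by (11).

By Bayes' formula, the likelihood ratio of $\bar P$ to $Q$ on $\mathscr F_n$ is
$$\Lambda_n=\frac{q_n(\theta)}{\pi_n(\theta)}\exp\sum_{j<n}\Delta_j .$$
The ratio $q_n(\theta)/\pi_n(\theta)$ has mean one, so its lower limit is finite by Fatou's lemma. Thus $\liminf\Lambda_n<\infty$ on $\Omega_*$.

The sequence $\Lambda_n$ converges in $[0,\infty]$ under $\bar P$, and the restriction of $\bar P$ to $\{\lim\Lambda_n<\infty\}$ is absolutely continuous with respect to $Q$ (Durrett 2019, Section 4.3). Therefore $\mu_n$ converges almost surely on $\Omega_*$. Finally,
$$|\nu^T(\mu_n-\theta)|^2\le2\,\nu^T\Sigma_n\nu\,(V_n+S_n).$$
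For $\nu\in\mathcal L$, the right side has lower limit zero. This identifies the limit and proves (a).

### B.3 Part (a) For Deterministic Designs

Now fix any $\theta$. We need a maximal inequality in the spirit of Lai, Robbins, and Wei (1979).

**Lemma 3** Let $d_n\in\mathbb R^p$ and the matrices $D_n$ be deterministic, with $D_0=\lambda I\succ0$ and $D_{n+1}-D_n\succeq d_nd_n^T$. If the $\zeta_n$ are independent, centered and bounded by one, then
$$\mathbf E\sup_n\Big\|D_n^{-1}\sum_{j<n}d_j\zeta_j\Big\|\le C\sqrt{p/\lambda}.$$

*Proof.* By inserting extra vectors with $\zeta_j=0$, we may assume $D_{n+1}-D_n=d_nd_n^T$. Over a finite horizon, the supremum is a seminorm of $(\zeta_j)$. By symmetrization and contraction, its mean is at most $\sqrt{2\pi}$ times its mean for i.i.d. standard normal $\zeta_j$ (Ledoux and Talagrand 1991, Chapters 4 and 6).

In the normal case, take an independent $\vartheta\sim\mathcal N(0,I/\lambda)$. Let $\hat\vartheta_n$ be its posterior mean given $d_j^T\vartheta+\zeta_j$ for $j<n$. Then
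$$D_n^{-1}\sum_{j<n}d_j\zeta_j=\hat\vartheta_n-\vartheta+\lambda D_n^{-1}\vartheta,$$
and Doob's $L^2$ inequality gives the result. ∎

Let $K_n=\sum_{j<n}\big(\ell_j''(u_j)-L_j''(u_j)\big)X_jX_j^T$, and let $s,t\ge0$. Apply Lemma 3 to $\mathcal I_n+sI$, and then to $(\mathcal I_n+sI)\otimes(\mathcal I_n+tI)$. The increments of the latter dominate $C^{-1}(2+s+t)(X_n\otimes X_n)(X_n\otimes X_n)^T$. We obtain
$$\mathbf E\sup_n\|(\mathcal I_n+sI)^{-1}M_n\|\le C(1+s)^{-1/2},$$
$$\mathbf E\sup_n\|(\mathcal I_n+sI)^{-1}K_n(\mathcal I_n+tI)^{-1}\|\le\frac{C}{\sqrt{(1+s)(1+t)(2+s+t)}}\le\frac{C}{(1+s)^{5/8}(1+t)^{7/8}} .$$
For $0<p<1$, we have $\mathcal I^{-p}=\pi^{-1}\sin(\pi p)\int_0^\infty s^{-p}(\mathcal I+sI)^{-1}ds$. Integrating the two bounds shows that, almost surely,
$$\sup_n\|\mathcal I_n^{-3/4}M_n\|<\infty,\qquad\sup_n\|\mathcal I_n^{-1/2}K_n\mathcal I_n^{-1/4}\|<\infty. \tag{12}$$

Put $\tau_n=\mathcal I_n^{-1}M_n$, so that $\|\mathcal I_n^{1/4}\tau_n\|=O(1)$. A unit eigenvector $f$ of $\mathcal I_n$ with eigenvalue $\lambda$ satisfies $\sum_{j<n}(X_j^Tf)^4\le C\lambda$. Expanding $\tau_n$ in eigenvectors therefore gives $\sum_{j<n}(X_j^T\tau_n)^4=O(1)$.

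Write
$$\Sigma_n^{-1}-\mathcal I_n=K_n+\sum_{j<n}\chi_jX_jX_j^T,\qquad\chi_j=h_j-\ell_j''(u_j)=O(|e_j|+\alpha_j).$$
On $\Omega_*$ we have $\sum\chi_j^4<\infty$ by (11). By the Cauchy–Schwarz inequality,
$$\Big\|\mathcal I_n^{-1/2}\sum_{j<n}X_j\chi_jX_j^T\tau_n\Big\|^2\le C\sum_{j<n}\chi_j^2(X_j^T\tau_n)^2=O(1).$$
Together with (12), this gives $\|\mathcal I_n^{-1/2}(\Sigma_n^{-1}-\mathcal I_n)\tau_n\|=O(1)$. Now
$$\mu_n-\theta+\tau_n=(\mu_n-\theta+\Sigma_nM_n)+\Sigma_n(\Sigma_n^{-1}-\mathcal I_n)\tau_n .$$
The matrices $\Sigma_n^{-1}$, $\mathcal I_n$ and $\Gamma_n$ are comparable, so (11) gives $\|\mathcal I_n^{1/2}(\mu_n-\theta+\tau_n)\|=O(1)$. Hence $\|\mathcal I_n^{1/4}(\mu_n-\theta)\|=O(1)$. For $\nu\in\mathcal L$,
$$\|\mathcal I_n^{-1/4}\nu\|^4\le\|\nu\|^2\,\nu^T\mathcal I_n^{-1}\nu\to0,$$
which proves (a).

### B.4 The Remaining Statements

*Part (b).* One direction follows from (a). Conversely, $\mu_n\to\theta$ implies $\rho_n\to1$ by (10).

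*Part (c).* Let $f_n=\log(q_n/\pi_n)$. By (2),
$$\nabla f_n(\theta)=\Sigma_n^{-1}(\mu_n-\theta)+\nabla\Psi_n(\theta)=\sum_{j<n}X_j(\xi_j+h_je_j-G_j), \tag{13}$$
and $\nabla^2f_n(\theta)=-\sum_{j<n}\chi_jX_jX_j^T$. Define
$$\eta_n(\vartheta)=\|\Sigma_n^{1/2}\nabla f_n(\vartheta)\|+\|\Sigma_n^{1/2}\nabla^2f_n(\vartheta)\Sigma_n^{1/2}\|.$$

On $E=\Omega_*\cap\{\lambda_{\min}(\Gamma_n)\to\infty\}$ we have $\Sigma_n\to0$. The coefficients in (13) are $O(e_j^2+\alpha_j)$, and $\|\Sigma_n^{1/2}X_j\|\le\sqrt{\alpha_j}$. By (11) and dominated convergence, the first term of $\eta_n(\theta)$ tends to zero. The second does too, since $\chi_j\to0$. So $\eta_n(\theta)\to0$ on $E$.

Under the joint law, $p=P(E\mid\mathscr F_\infty)$ is positive almost surely on $E$. Apply Lévy's martingale convergence theorem to the events $\{\sup_{j\ge k}\eta_j(\theta)\le\epsilon\}$ and let $k\to\infty$. This gives $\liminf P(\eta_n(\theta)\le\epsilon\mid\mathscr F_n)\ge p$ for every rational $\epsilon>0$. Also $P(S_n'>K\mid\mathscr F_n)\le C/K$ for all $K$.

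For almost every outcome in $E$, we can therefore choose points $\vartheta_n$ with $\eta_n(\vartheta_n)\to0$ and $\|\Gamma_n^{-1/2}\nabla\Psi_n(\vartheta_n)\|=O(1)$. The first identity in (13) holds at any point, so $\|\Sigma_n^{-1/2}(\vartheta_n-\mu_n)\|=O(1)$.

By Lemmas 1 and 2, the map $\vartheta\mapsto\Sigma_n^{1/2}\nabla^2f_n(\vartheta)\Sigma_n^{1/2}$ is Lipschitz, uniformly in $n$. Thus the gradient of $s\mapsto f_n(\mu_n+\Sigma_n^{1/2}s)$ tends to zero locally uniformly. Consequently
$$\pi_n(\mu_n+\Sigma_n^{1/2}s)/\pi_n(\mu_n)\to e^{-\|s\|^2/2}$$
locally uniformly. These functions are log-concave, so for large $n$ they share an exponential tail bound. The convergence therefore holds in $L^1$, which proves (c).

*The limit (5).* From (12) and $\eta_n(\theta)\to0$ we get $\mathcal I_n^{-1/2}\Sigma_n^{-1}\mathcal I_n^{-1/2}\to I$. Then (13) gives
$$\mathcal I_n^{1/2}(\mu_n-\theta)=-(I+o(1))\,\mathcal I_n^{-1/2}M_n+o(1).$$
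The $\xi_j$ are independent and bounded, with variance $L_j''(u_j)$, so Lindeberg's theorem applies. ∎

*Proposition 1.* The belief about the $m$ differences $\theta^{(i)}-\theta^{(m+1)}$ itself obeys (1). The event $\Omega_*$ occurs by Theorem 3(a), or by (10) if $m=1$. Any vector used infinitely often lies in the subspace $\mathcal L$, so Theorem 2(a) applies. ∎

*Proposition 2.* Here $\Gamma_n$ is deterministic and of order $n$. Azuma's inequality bounds the moments of $M_n^2/\Gamma_n$ for every policy and every $\theta$, so Assumption 2 holds as in B.1. By (10), $\Omega_*$ always occurs. Theorem 1 gives $\mu_n-\theta+\Sigma_nM_n\to0$, and $\Sigma_nM_n=O(|M_n|/n)\to0$. ∎

## C PROOF OF THEOREM 3

### C.1 The Threshold

We have
$$L_u'(z)=\frac{\phi(z)(\Phi(z)-\Phi(u))}{\Phi(z)\Phi(-z)},\qquad L_u''(z)=\Phi(u)w(z)+\Phi(-u)w(-z).$$
The ratio $\rho(u,z)$ is the average of $L_u''$ between $u$ and $z$, divided by $L_u''(z)$. It is positive and continuous, and it tends to one as $|z|\to\infty$, uniformly for bounded $u$. Thus $\rho_*$ is continuous and nonincreasing, and its infimum is attained. By symmetry we may take $u\ge0$.

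**Lemma 4** If $u\ge0$ and $\rho(u,z)\le1/2$, then $u>3/2$ and $\partial_u\rho(u,z)<0$.

*Proof.* If $z\ge u$, the monotonicity of $w$ and $w(0)=2/\pi$ give $\rho\ge2/\pi$. So $d=u-z>0$, and
$$\rho(u,z)\ge\frac{v(z)-v(u)}{d\,w(z)}. \tag{14}$$
Put $y=d\,r(z)$. Since $r=-(\log v)'$ is increasing, $v(u)\le v(z)e^{-y}$. Then (14) gives $(1-e^{-y})/y\le1/2$, so $y>25/16$. Also $y=ur(z)-r(z)^2+w(z)<1+u^2/4$. Hence $u>3/2$.

Next we show that $z>-u$. The inequality $w'=v(1-w-r^2)<0$ at $-u$ gives $r(-u)(2r(-u)+u)>1$. Since $r(-u)<0.8$ and $u>3/2$,
$$r(-u)>\frac1{u+1.6}>2\phi(u)>v(u).$$
Thus $\int_{-u}^uw=u+r(-u)-v(u)>u$. As $w>1/2$ on $(-\infty,0]$, the case $z\le-u$ would give $v(z)-v(u)>d/2$, contradicting (14).

Differentiation gives
$$d\,\partial_u\log\rho=\frac{d\,\phi(u)}{\Phi(u)-\Phi(z)}+\frac{d\,\phi(u)\,(w(-z)-w(z))}{L_u''(z)}-1 .$$
If $-u<z\le0$, the first term is less than one and the second is nonpositive.

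If $z>0$, the second term is at most
$$\frac{d\,v(u)}{w(z)}\le\frac{ye^{-y}}{r(z)^2}\le\frac\pi2\cdot\frac32e^{-3/2}<0.53 .$$
For the first term, $y>4/\pi\ge2w(z)$ gives $d>2v(z)$. Hence $t=\log(\phi(z)/\phi(u))=d(z+d/2)>y$. By log-concavity of $\phi$, the first term is at most $t/(e^t-1)<0.44$. The derivative is negative in both cases. ∎

Lemma 4 shows that $\rho_*(3/2)>1/2$, and that $\rho_*$ is strictly decreasing once it is at most $1/2$. Also
$$\rho(u,0)=\sqrt{2\pi}\,\frac{\Phi(u)-1/2}{u}<\frac{\sqrt{\pi/2}}u .$$
These facts give all the stated properties of $c_m$, as well as part (a).

### C.2 An Expanding Cycle

For a positive semidefinite control $H(t)$ on $[0,1]$, consider
$$P'=H,\qquad y'=-\rho P^{-1}Hy,\qquad P(0)=I. \tag{15}$$

**Lemma 5** Let $0<\rho<\kappa_m$ and $\|y(0)\|=1$. There is a smooth, positive definite $H$ such that $P(1)=KI$ with $K\ge2$, and $\|y(1)\|>2$.

*Proof.* By rotation, take $y(0)=(1,0,\dots,0)$. Gradually adding $aa^T$ to $P$ maps $y$ to
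$$y-\big(1-(1+s)^{-\rho}\big)\frac{P^{-1}aa^Ty}{s},\qquad s=a^TP^{-1}a .$$
We use two operations on a diagonal matrix $P=\operatorname{diag}(p_i)$, described in the coordinates $\tilde y_i=\sqrt{p_i}\,y_i$.

*Amplification.* Multiplying $p_i$ by $k>1$ multiplies $\tilde y_i$ by $k^{1/2-\rho}$.

*Transfer.* In two dimensions, start from $P=I$ and $y=(1,0)$. Use $a=(1,1)$ and then $a=(2,-1)/\sqrt2$. The result is $P=\operatorname{diag}(4,5/2)$ and
$$y_2=-\frac{g_1}2+\frac{g_2(4-g_1)}7,\qquad g_1=1-3^{-\rho},\quad g_2=1-(10/3)^{-\rho}.$$
This is positive because $g_1<g_2$ and $g_1<1/2$. After rescaling, the operation multiplies $(p_i,p_{i+1})$ by $(4,5/2)$. It changes $\tilde y_{i+1}$ from zero to $\sigma$ times the old $\tilde y_i$, where $\sigma>0$ depends only on $\rho$.

For $i=1,\dots,m-1$, amplify coordinate $i$ by $k$ and transfer to coordinate $i+1$. Then amplify coordinate $m$ by $k$. The diagonal is now $k(4,10,\dots,10,5/2)$. Raise its first and last entries to $10k$, which does not decrease $|\tilde y_m|$. At the end $P=10kI$ and
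$$\|y\|\ge\frac{\sigma^{m-1}k^{m(1/2-\rho)}}{\sqrt{10k}}=\frac{\sigma^{m-1}}{\sqrt{10}}\,k^{m(\kappa_m-\rho)} .$$
This exceeds 2 for large $k$. Run each addition at a smooth speed supported inside its own time interval, and then add a sufficiently small multiple of $I$ to $H$. ∎

Call this control $H_+$, and let $g_+>2$ be its gain $\|y(1)\|/\|y(0)\|$. The control $H_-=(K-1)I$, with $K$ large, has gain $g_-=K^{-\rho}<1/2$.

### C.3 The Policy

Since $c>c_m$, we can choose $|u|<c$ and $z$ with $\rho=\rho(u,z)<\kappa_m$. Put $\Delta=z-u$, $\hat h=L_u''(z)$ and $d_n=\mu_n-\theta_0$.

*Initialization.* Take $X_0\ne0$ and a large $b_0$. The outcome $Y_1\ge b_0$ has positive probability. On this outcome, $N_0=d_1^T\Sigma_1^{-1}d_1$ tends to infinity with $b_0$. Change coordinates so that $\Sigma_1^{-1}=N_0I$ and $\|d_1\|=1$. Let $\eta\le1/4$ be a tolerance to be chosen. All constants below, including those in $O(\cdot)$, are nonrandom and independent of $N_0$ and $\eta$.

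*Cycles.* A cycle of scale $N$ begins in a state with
$$\|\Sigma_n^{-1}/N-I\|\le\eta,\qquad g_-/2\le\|d_n\|\le2g_+. \tag{16}$$
If $\|d_n\|\le1$, it uses $H_+$, rotated to the direction of $d_n$. Otherwise it uses $H_-$. Let $(P,y)$ solve (15) with $y(0)=d_n$. Over all such solutions, $\|y(t)\|$ lies between positive constants; let $2r_0$ be the lower one.

Within the cycle, put $Q_n=\Sigma_n^{-1}/N$ and keep a clock $t_n$ that starts at zero. Write
$$H=H(t_n),\qquad\sigma_n=d_n^THd_n,\qquad f=H^{1/2}d_n/\sqrt{\sigma_n}.$$
Draw $\zeta$ uniformly from the sphere of radius $\sqrt{m-1}$ in $f^\perp$, and set
$$X_n=\frac{\Delta}{\sqrt{\sigma_n}}H^{1/2}(f+\zeta),\qquad b_n=X_n^T\theta_0-u,\qquad t_{n+1}-t_n=s_n=\frac{\hat h\Delta^2}{N\sigma_n}.$$

The cycle ends when $t_n\ge1$. It is aborted if, at any step including the last,
$$\|Q_n-P(t_n\wedge1)\|>2\eta\qquad\text{or}\qquad\|d_n-y(t_n\wedge1)\|>r_0 .$$
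After an abort, or after the other outcome at initialization, the policy uses $X_n=0$ and $b_n=0$ forever.

This policy is bounded. Each cycle has $O(N)$ steps, with $s_n$ of order $1/N$. A completed cycle changes $\|d_n\|$ by its gain, up to a factor of two. It therefore ends in a state satisfying (16) at scale $KN$, where the next cycle begins.

*Probability of an abort.* By construction $X_n^T\mu_n-b_n=z$. Averaging over $\zeta$ gives
$$\mathbf EX_n=\Delta Hd_n/\sigma_n,\qquad\mathbf EX_nX_n^T=\Delta^2H/\sigma_n .$$
Suppose that $1/N_0$ and $\|\theta-\theta_0\|$ are at most $\eta^2$. Since $\alpha_n=O(1/N)$, Lemma 1 shows that the conditional means of $h_n$ and $G_n$ are $\hat h+O(\eta^2)$ and $\rho\hat h\Delta+O(\eta^2)$. Hence, conditionally on the past before $\zeta$ is drawn,
$$\mathbf E(Q_{n+1}-Q_n)=s_nH+O(\eta^2/N),\qquad\mathbf E(d_{n+1}-d_n)=-\rho s_nQ_n^{-1}Hd_n+O(\eta^2/N).$$
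This is an Euler scheme for (15), with martingale increments of size $O(1/N)$.

By Doob's inequality, the martingale sums, stopped at completion or abort, stay below $\eta^2$ except with probability $C/(\eta^4N)$. When they do, summation and the discrete Gronwall inequality give
$$\|Q_n-P(t_n\wedge1)\|\le\eta+C\eta^2,\qquad\|d_n-y(t_n\wedge1)\|\le C\eta$$
up to and including the stopping step. Choose $\eta$ so small that these bounds exclude an abort and that $|X_n^T\theta-b_n|\le|u|+C\eta^2\le c$. The scales at least double, so the total probability of an abort is at most $2C/(\eta^4N_0)$. This is less than one for large $N_0$.

If no abort occurs, then $\|d_n\|$ stays between $r_0$ and a constant. For small $\eta$, $\|\mu_n-\theta\|$ is therefore bounded and bounded away from zero. During a cycle of scale $N$, we have $n=O(N)$ and $\Gamma_n\succeq\Sigma_n^{-1}\succeq NI/2$. This proves (b). ∎

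*Sharpness of Theorem 1.* Given $\kappa<\kappa_m$, choose $c>c_m$ with $\rho_*(c)>\kappa$. On the event in (b), the inequality of Assumption 3 holds with this $\kappa$. For almost every $\theta$ in the neighborhood, B.1 gives Assumptions 1 and 2 and $\liminf S_n<\infty$. However,
$$2(V_n+S_n)\ge(\mu_n-\theta)^T\Sigma_n^{-1}(\mu_n-\theta)\to\infty,$$
so $V_n$ is unbounded.
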